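# Attaining the Bayes Risk with Simultaneously Minimax Estimators in $k$ Sample Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $k$ normal mean vectors of dimension $p$ with a common unknown scale. We ask whether one estimator can be minimax for every linear combination of the means and also attain, asymptotically, the Bayes risk under the normal random effects prior. When $k/p\to\gamma$ and the prior has intraclass correlation $\rho$, this is shown to be possible if and only if $(1+\rho^2)\sqrt\gamma+\rho\gamma\le1$. In particular, a single estimator does so for all $\rho$ if and only if $\gamma\le3-2\sqrt2$. For nearly equal means, the smallest attainable relative risk is shown to converge to $(1-\gamma^{-1/2})_+^2$.

## 1. Introduction

A study involves $k$ laboratories measuring the same $p$ characteristics, and it ends with one published table of estimated means. One reader needs the mean of a single laboratory, another a difference, and a third a weighted average. We would like the table to borrow strength across laboratories without leaving any reader worse off than the sample means would.

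Let $X_1,\dots,X_k,S$ be independent, with
$$X_i\sim\mathcal N_p(\mu_i,\sigma^2V_i),\qquad S/\sigma^2\sim\chi_n^2,$$
where $\omega=(\mu_1,\dots,\mu_k,\sigma^2)$ is unknown. The positive definite matrices $V_i=v_iV$ are known and proportional, as when the laboratories differ in sample size. Write $\Vert x\Vert_A^2=x^\top Ax$. We call $\hat\mu=(\hat\mu_1,\dots,\hat\mu_k)$ *simultaneously minimax* if
$$E\Big\Vert\sum_i d_i(\hat\mu_i-\mu_i)\Big\Vert^2_{V^{-1}}\le p\sigma^2\sum_i d_i^2v_i\quad\text{for all }d\in\mathbb R^k\text{ and all }\omega.\tag{1.1}$$
The right side is the risk of the minimax estimator $\sum d_iX_i$. Overall accuracy is measured by the relative risk
$$r(\omega,\hat\mu)=\frac1{pk\sigma^2}\sum_iE\Vert\hat\mu_i-\mu_i\Vert^2_{V_i^{-1}},$$
which equals one for the sample means.

Consider the prior under which the $\mu_i$ are independent $\mathcal N_p(\nu,\tau^2V_i)$, and put $\rho=\tau^2/(\tau^2+\sigma^2)\in[0,1)$. Let $r_\rho(\hat\mu)$ be the prior expectation of $r$, maximized over $(\nu,\sigma^2)$ with $\rho$ fixed. Every estimator has $r_\rho\ge\rho$. With $\hat\nu$ the pooled mean, the generalized Bayes rule $X_i-(1-\rho)(X_i-\hat\nu)$ has $r_\rho=\rho+(1-\rho)/k$.

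Extending Ghosh and Sinha (1988), Imai, Kubokawa and Ghosh (2017) studied the estimators
$$X_i-\frac{\phi(F,S)}F(X_i-\hat\nu),\qquad F=\sum_i\Vert X_i-\hat\nu\Vert^2_{V_i^{-1}}/S.\tag{1.2}$$
Their empirical Bayes argument leads to $\phi=\min[F,\{p(k-1)-2\}/(n+2)]$. Their Theorem 4.1 gives (1.1) for suitably monotone $\phi\le2(p-2)/(n+2)$. These two prescriptions conflict as soon as $k\ge3$. Is the conflict a defect of the class (1.2), or is it unavoidable?

We answer this question when
$$p\to\infty,\qquad k/p\to\gamma\in(0,\infty),\qquad n\to\infty\ \text{at any rate},\tag{1.3}$$
which is assumed throughout. Simultaneously minimax estimators with $r_\rho\to\rho$ exist if and only if
$$(1+\rho^2)\sqrt\gamma+\rho\gamma\le1.\tag{1.4}$$
Only the Bayes risk is asymptotic here. Inequality (1.1) holds exactly, on the whole parameter space.

Minimizing a Bayes risk under a frequentist constraint goes back to Hodges and Lehmann (1952) and Efron and Morris (1971). Condition (1.1) is minimaxity under matrix quadratic loss, studied by Abu-Shanab, Kent and Strawderman (2012), Matsuda and Strawderman (2022) and Matsuda (2023). The closest result is that of Matsuda and Strawderman, who proved this property for the Efron–Morris estimator with known variance. Applied to the $k-1$ contrasts, that estimator requires $k<p$ and retains the fraction $1-k/p$ of the Bayes reduction in risk. These papers treat particular classes of estimators. To our knowledge, neither full efficiency for any $\gamma>0$ nor a sharp limit over all estimators has been published.

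In Section 2, we construct a class of simultaneously minimax estimators. In Section 3, we prove that (1.4) is necessary and sufficient. Section 4 gives the exact cost of (1.1) for nearly equal means, and Section 5 contains concluding remarks.

## 2. A Class of Simultaneously Minimax Estimators

Let $m=k-1$. Form the matrix with rows $X_i^\top V_i^{-1/2}$, and multiply it on the left by an orthogonal matrix whose first row is proportional to $(v_1^{-1/2},\dots,v_k^{-1/2})$. The first row $y_0$ of the product is equivalent to $\hat\nu$. The remaining rows form
$$Y=M+\sigma Z,$$
where $Z$ is an $m\times p$ standard normal matrix. Under the prior, the entries of $M$ are independent $\mathcal N(0,\tau^2)$. We write $\Vert\cdot\Vert$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, and $\Vert\cdot\Vert_{\rm op}$ for the operator norm.

Suppose that $\hat M(Y,S)$ satisfies
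$$E\Vert(\hat M-M)^\top u\Vert^2\le p\sigma^2\Vert u\Vert^2\quad\text{for all }u,\ M,\ \sigma^2.\tag{2.1}$$
Estimating the mean of $y_0$ by $y_0$ makes the cross terms vanish. This gives a simultaneously minimax estimator with $pk\,r=p+E\Vert\hat M-M\Vert^2/\sigma^2$.

Conversely, take any simultaneously minimax estimator and put $\sigma=1$. Give the mean of $y_0$ any distribution independent of $M$, and average the last $m$ rows of the estimator over $(y_0,S)$. By Jensen's inequality, the resulting $\hat M(Y)$ satisfies (2.1) at $\sigma=1$, and its risk is at most the average of $pk\,r$. Lower bounds therefore need only be proved for such $\hat M(Y)$.

We use the following standard facts, together with the Gaussian Poincaré inequality and concentration on spheres (Bai and Silverstein, 2010; Vershynin, 2018). Put $a=\sqrt\gamma$ and $x_+=(1+a)^2$. The empirical distribution of the $p$ eigenvalues of $Z^\top Z/p$ converges to the Marchenko–Pastur law $P$, which is supported in $[0,x_+]$. The largest eigenvalue converges to $x_+$. Moreover, $E\Vert Z\Vert_{\rm op}\le\sqrt m+\sqrt p$, and every moment of $\Vert Z\Vert_{\rm op}/\sqrt p$ is bounded. For $z\notin[0,x_+]$,
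$$G(z):=\int\frac{dP(y)}{z-y}=\frac w{w+a},\quad\text{where } z=(1+aw)(1+a/w),\ |w|<1.\tag{2.2}$$
We always write $B=1-\rho$, and $P_B$ denotes the law of $y/B$ when $y\sim P$.

Our estimator has two parts. The first imitates the Bayes rule when the spectrum of the data agrees with the prior. Let $\hat\sigma^2=S/n$ and $W=YY^\top/(p\hat\sigma^2)$. Let $\hat P$ be the empirical distribution of the eigenvalues $x_1\ge\dots\ge x_p$ of $Y^\top Y/(p\hat\sigma^2)$.

Fix $\rho_0\in[0,1)$. Let $\hat B\in[1-\rho_0,1]$ minimize $|\int(1+x)^{-1}d(\hat P-P_B)|$, and for $\epsilon>0$ define
$$\hat D=\int_0^\infty\frac{|\hat P[0,x]-P_{\hat B}[0,x]|}{(1+x)^2}\,dx,\qquad\chi=\min\{1,(2-\hat D/\epsilon)_+\}.$$
Thus $\hat D$ is the Wasserstein distance between the two laws of $(1+x)^{-1}$. The derivative of $\int(1+x)^{-1}dP_B$ in $B$ is bounded away from zero. Hence $\hat B$ and $\hat D$ are Lipschitz, with
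$$|\partial\hat B/\partial x_i|+|\partial\hat D/\partial x_i|\le C/\{p(1+x_i)^2\}.\tag{2.3}$$
Here and below, $C$ denotes positive constants that do not depend on $p$, $M$ or $\epsilon$.

For $c\in(0,1)$ and $\eta>0$, take a smooth function $H$ that equals $c$ on $[0,x_++\eta]$, equals $G$ on $[x_++2\eta,\infty)$, and lies between $c$ and $G$ on the remaining interval. Put
$$h_B(x)=BH(Bx),\qquad g_1=\chi\,h_{\hat B}(W)Y.$$

The second part supplies a margin of safety at every $M$. It is of ridge type, like the estimators that Yuasa and Kubokawa (2019) study under scalar loss. Let $b=\min(m,p)/2$, let $y_1\ge y_2\ge\cdots$ be the eigenvalues of $YY^\top$, and define $\hat\kappa>0$ and $g_0$ by
$$\sum_i\frac{y_i}{y_i+\hat\kappa}+\frac{\hat\sigma^2}{\hat\kappa}=b,\qquad g_0=\frac{(p-b-2)S}{n+2}(YY^\top+\hat\kappa I)^{-1}Y.$$
The class of estimators is
$$\hat M=Y-(1-\alpha)g_1-\alpha g_0,\qquad0<\alpha<1.\tag{2.4}$$

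**Theorem 2.1.** *Assume one of the following conditions:*

(a) $(1+\rho_0^2)a+\rho_0a^2\le1$;

(b) $\rho_0=0$ *and* $ca<1$.

*Then, for every sufficiently small $\eta$ and every $\alpha\in(0,1)$, there is an $\epsilon>0$ such that the estimator (2.4) satisfies (2.1) for all sufficiently large $p$.*

By scale equivariance, we take $\sigma=1$ from now on. For a unit vector $u$, put
$$\Delta(g)=E\Vert(Y-g-M)^\top u\Vert^2-p,\qquad{\rm div}_u\,g=\sum_{i=1}^p\frac\partial{\partial t}u^\top g(Y+tue_i^\top,S)e_i\Big|_{t=0},$$
where $e_1,\dots,e_p$ is the standard basis. The identity of Stein (1981) gives
$$\Delta(g)=E[\Vert g^\top u\Vert^2-2\,{\rm div}_u\,g].$$
The next lemma is a version of the formula of Matsuda (2023), valid for any $m$ and $p$. We write $\varphi[x,y]=\{\varphi(x)-\varphi(y)\}/(x-y)$.

**Lemma 2.1.** *For smooth $h$ and $\varphi(x)=xh(x)$,*
$${\rm div}_u\{h(W)Y\}=u^\top\Big\{p\int\varphi[W,y]\,d\hat P(y)+Wh'(W)\Big\}u.$$
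*If $h$ depends on a parameter $\vartheta$ that is a locally Lipschitz symmetric function of the $x_i$, one adds*
$$\sum_i2x_i\frac{\partial h}{\partial\vartheta}(x_i)\frac{\partial\vartheta}{\partial x_i}(u^\top u_i)^2,$$
*where the $u_i$ are the left singular vectors of $Y$.*

**Proof.** Let $R=(YY^\top+\kappa I)^{-1}$ and $\tilde R=(Y^\top Y+\kappa I)^{-1}$. Then
$$d(RY)=\kappa R(dY)\tilde R-RY(dY)^\top RY,\tag{2.5}$$
so that
$${\rm div}_u(RY)=\kappa({\rm tr}\,\tilde R)\,u^\top Ru-u^\top RYY^\top Ru.\tag{2.6}$$
This is the assertion for resolvents. Expansion in $1/\kappa$ gives it for polynomials, and $C^1$ approximation on compact sets gives it in general. The additional term comes from the chain rule. $\Box$

**Proof of Theorem 2.1.** Let $L=MM^\top/p$ have eigenvalues $\ell_1\ge\ell_2\ge\cdots$. Put
$$j=\lceil b/2\rceil,\quad\beta=1+\ell_j,\quad q=u^\top(I+L)^{-1}u,\quad U=1+\hat\sigma^2+\Vert Z\Vert^2_{\rm op}/p.$$
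Every moment of $U$ is bounded. We compare the two risk differences on the scale $pq/\beta$.

*The ridge part.* Take $\kappa=\hat\kappa$ in $R$ and $\tilde R$. Then $\hat\kappa\,{\rm tr}\,\tilde R\ge p-b$. The function $\hat\kappa$ is increasing and homogeneous of degree one in $(y_1,y_2,\dots,\hat\sigma^2)$, so $0\le y_i\,\partial\hat\kappa/\partial y_i\le\hat\kappa$. By (2.6) and the chain rule,
$${\rm div}_u(RY)\ge(p-b)u^\top Ru-u^\top R(YY^\top+2\hat\kappa I)Ru\ge(p-b-2)u^\top Ru.$$
Also $\Vert Y^\top Ru\Vert^2\le u^\top Ru$. Since $u^\top Ru$ decreases in $S$, the chi-square identity $E[Sf(S)]=E[nf(S)+2Sf'(S)]$ gives $E[S^2u^\top Ru]\le(n+2)E[Su^\top Ru]$. Therefore
$$\Delta(g_0)\le-(p-b-2)^2E[Su^\top Ru]/(n+2).$$

The equation for $\hat\kappa$ implies $b\le j-1+(2by_j+\hat\sigma^2)/\hat\kappa$. Weyl's inequality gives $y_j\le2p\beta U$, and hence $\hat\kappa\le Cp\beta U$. Together with $YY^\top\preceq2pU(I+L)$, this yields $u^\top Ru\ge q/(Cp\beta U)$. Thus there is a $c_0>0$ such that, for all large $p$ and all $M$ and $u$,
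$$\Delta(g_0)\le-c_0\,pq/\beta.\tag{2.7}$$

*The spectral part.* We claim that, along any sequence of $(p,\epsilon,M,u)$ with $\epsilon\to0$ and $p\epsilon\ge1$,
$$\limsup\frac\beta{pq}\Delta(g_1)\le0.\tag{2.8}$$

Let $\mathcal A=\{\hat D\le2\epsilon\}$ and $\varphi_B(x)=xh_B(x)$. The function $\varphi_B$ is smooth in $B$ and in $(1+x)^{-1}\in[0,1]$. Consequently $(1+x)\varphi_B[x,y]$ is bounded, and it is Lipschitz in $(B,(1+y)^{-1})$ uniformly in $x$. Both $xh_B^2(x)$ and $|xh_B'(x)|$ are at most $C/(1+x)$. By Lemma 2.1, (2.3) and $\chi^2\le\chi$, we obtain $\Delta(g_1)\le pE[\Xi]$, where
$$\Xi=\chi\,u^\top\Big\{\hat\sigma^2Wh_{\hat B}^2(W)-2\int\varphi_{\hat B}[W,y]\,d\hat P(y)\Big\}u+\frac Cp1_{\mathcal A}\,u^\top(I+W)^{-1}u.$$

Let $K=1+x_+/(1-\rho_0)$. If $x_j>K$, then $\hat D\ge(j/p)(1+K)^{-2}$. For small $\epsilon$ we therefore have $x_j\le K$ on $\mathcal A$, and $x_j\le K$ implies $\beta\le CU$ by Weyl's inequality. Since $I+L\preceq2U(I+W)$,
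$$|\Xi|\le CU1_{\mathcal A}\,u^\top(I+W)^{-1}u\le CU^31_{\mathcal A}\,q/\beta.\tag{2.9}$$
Thus $\beta\Xi/q$ is uniformly integrable.

Replacing $\hat\sigma^2$ by one changes $\hat B$ and $\hat D$ by $o_P(1)$. After this replacement, (2.3) shows that their gradients in $Y$ have norm $O(1/p)$. By the Poincaré inequality, every subsequence has a further subsequence along which $(\hat B,\hat D)$ converges in probability to a constant $(B,D)$.

If $D>0$, then $\Pr(\mathcal A)\to0$, and (2.8) follows from (2.9). If $D=0$, then $\hat P\to P_B$. In this case $x_j\le K$ with probability tending to one, so $\beta$ is bounded. Moreover,
$$\Xi=\chi\,u^\top\Psi_B(W)u+o_P(q),\qquad\Psi_B(x)=xh_B^2(x)-2\int\varphi_B[x,y]\,dP_B(y).$$
Lemmas 2.2 and 2.3 below give $u^\top\Psi_B(W)u\le o_P(q)$. Uniform integrability now proves (2.8).

Finally, suppose that no $\epsilon$ has the stated property. Then there is a sequence with $\epsilon\to0$ and $p\epsilon\ge1$ along which $\Delta((1-\alpha)g_1+\alpha g_0)>0$. By convexity, (2.7) and (2.8), this quantity is at most $\{o(1)-\alpha c_0\}pq/\beta$, a contradiction. $\Box$

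To state the two remaining lemmas, put $G_B(z)=BG(Bz)$ and $\tilde G_B(z)=G_B(z)+(\gamma-1)/z$. These are the Cauchy transforms of $P_B$ and of the nonnegative measure $P_B+(\gamma-1)\delta_0$. For $\ell\ge0$, consider the function
$$z\{1-G_B(z)\}-\frac{\ell}{1-\tilde G_B(z)}.$$
It maps the upper half plane into itself, is negative for $z<0$, and equals $z-(1+\ell)+O(1/z)$ at infinity. By the Nevanlinna representation, its reciprocal is the Cauchy transform of a probability measure $\pi_\ell$ on $[0,\infty)$ with mean $1+\ell$. Writing $Bz=(1+aw)(1+a/w)$, we find from (2.2) that
$$\int\frac{d\pi_\ell(x)}{z-x}=\frac{1+\rho aw}{1+aw}\cdot\frac B{(\rho+a/w)(1+\rho aw)-B\ell}.$$

The interval $(x_+/B,\infty)$ corresponds to $0<w<1$, where $(\rho+a/w)(1+\rho aw)$ is decreasing. Hence $\pi_\ell$ has no mass in this interval unless $B\ell>(\rho+a)(1+\rho a)$. In that case its mass there is a single atom $x_\ell$, and computing the residue gives
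$$B\ell=(\rho+a/w)(1+\rho aw),\qquad Bx_\ell=(1+aw)(1+a/w),\tag{2.10}$$
$$\Omega:=Bx_\ell\,\pi_\ell(\{x_\ell\})=(1+a/w)(1+\rho aw)\frac{1-w^2}{1-\rho^2w^2}.\tag{2.11}$$

The next lemma is the deterministic equivalent of Dozier and Silverstein (2007) and Hachem et al. (2013). We give a proof because we need a relative error, with no bound on $M$.

**Lemma 2.2.** *Suppose that $\hat P\to P_B$ in probability along a sequence of $(M,u)$. If $f$ is continuous on $[0,\infty)$ and $(1+x)f(x)$ has a finite limit at infinity, then*
$$u^\top f(W)u=u^\top\bar f(L)u+o_P(q),\qquad\bar f(\ell)=\int f\,d\pi_\ell.$$
*The same holds with $YY^\top/p$ in place of $W$.*

**Proof.** In this proof, divide $Y$, $M$ and $Z$ by $\sqrt p$. Fix $\kappa>0$, and define $R$ and $\tilde R$ as in Lemma 2.1. The bounded variables $\hat s={\rm tr}\,\tilde R/p$ and $\hat t={\rm tr}\,R/p$ converge to $s=-G_B(-\kappa)$ and $t=-\tilde G_B(-\kappa)$. Gaussian integration by parts gives
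$$E[RYZ^\top]=E[\kappa\hat sR-RYY^\top R/p],\qquad E[RZ]=-E[\hat tRY+R^2Y/p].$$
Put $T=\{\kappa(1+s)I+L/(1+t)\}^{-1}$. Substitution into $I=\kappa R+RYM^\top+RYZ^\top$ yields $I=E[R]T^{-1}+E[\mathcal E]$, where
$$\mathcal E=\kappa(\hat s-s)R-RYY^\top R/p+(1+t)^{-1}\{(t-\hat t)I-R/p\}RYM^\top.$$

The vectors $Ru$, $Y^\top Ru$, $RYY^\top Ru$ and $Y^\top R^2u$ have norm at most $C(u^\top Ru)^{1/2}$. The vectors $Tu$ and $M^\top Tu$ have norm at most $C(u^\top Tu)^{1/2}$. Hence
$$|u^\top Tu-E[u^\top Ru]|=|E[u^\top\mathcal ETu]|\le o(1)\{u^\top Tu\,E[u^\top Ru]\}^{1/2}.$$
The gradient of $u^\top Ru$ in $Y$ has norm at most $Cu^\top Ru$, so the Poincaré inequality gives ${\rm Var}(u^\top Ru)\le CE[(u^\top Ru)^2]/p$. It follows that $u^\top Ru=\{1+o_P(1)\}u^\top Tu$.

For $f(x)=1/(x+\kappa)$ we have $\bar f(L)=T$ and $u^\top Tu\le Cq$, which proves the assertion for this $f$. Dividing $YY^\top$ by $\hat\sigma^2$ changes $u^\top Ru$ only by a factor $1+o_P(1)$.

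The closed linear span of the functions $(1+x)/(x+\kappa)$ contains their derivatives in $\kappa$ at $\kappa=1$, and hence all polynomials in $(1+x)^{-1}$. Thus, for any $\delta>0$, a general $f$ is within $\delta/(1+x)$ of a linear combination of resolvents. By the case $\kappa=1$, this approximation changes both sides by $\delta\,O_P(q)$. $\Box$

**Lemma 2.3.** *Under (a) or (b), for sufficiently small $\eta$, we have $\int\Psi_B\,d\pi_\ell\le0$ for all $\ell\ge0$ and all $B\in[1-\rho_0,1]$.*

**Proof.** Since $H=c$ on the support of $P$, we have $\Psi_B(x)=B\Psi_1(Bx)$ with
$$\Psi_1(x)=c^2x-2c+x\big[\{H(x)-G(x)\}^2-\{c-G(x)\}^2\big]1_{\{x>x_+\}}.$$
Therefore
$$B^{-1}\int\Psi_B\,d\pi_\ell=c^2B(1+\ell)-2c+\{(H-G)^2-(c-G)^2\}\Omega,\tag{2.12}$$
where $H$ and $G$ are evaluated at $Bx_\ell$. The last term is absent when there is no atom, and it is never positive.

At the value of $\ell$ where the atom appears, $B(1+\ell)=1+(1+\rho^2)a+\rho a^2$. Under either condition, this is less than $2/c$, uniformly in $\rho\le\rho_0$. By (2.10), we may choose $\eta$ so that $B(1+\ell)\le2/c$ unless $Bx_\ell>x_++2\eta$. Thus (2.12) is nonpositive outside that case.

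In the remaining case $H=G$, and (2.12) equals
$$J(c)=c^2B(1+\ell)-2c-(c-G)^2\Omega,\qquad G=w/(w+a).$$
Since $\pi_\ell$ has mean $1+\ell$, we have $\Omega\le B(1+\ell)$, so $J$ is convex. Clearly $J(0)\le0$. From (2.10) and (2.11),
$$J(1)=\frac w{w+a}\Big\{\rho^2a(w+a)+\rho a^2-1+\frac{a^2(1-\rho^2)(1+\rho aw)}{1-\rho^2w^2}\Big\}.$$
The expression in braces increases in $w$. At $w=1$ it equals $(1+a)\{(1+\rho^2)a+\rho a^2-1\}$. Under (a), therefore, $J(1)\le0$ and hence $J(c)\le0$.

Under (b), we have $J(c)=G[\{c(w+a)-w\}^2-1]$. This is nonpositive because $-1\le c(w+a)-w\le ca<1$. $\Box$

## 3. Attainability of the Bayes Risk

**Theorem 3.1.**

(a) *There is one sequence of simultaneously minimax estimators such that $r_\rho\to\rho$ for every $\rho\in[0,1)$ satisfying (1.4).*

(b) *If (1.4) fails, then every sequence of simultaneously minimax estimators has $\liminf r_\rho>\rho$, even if the estimators may depend on $\rho$.*

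*In particular, the Bayes risk is attainable for all $\rho\in[0,1)$ if and only if $\gamma\le3-2\sqrt2$.*

Solving (1.4) gives the following requirements on the limit of $p/k$.

| $\rho$ | 0 | 0.25 | 0.5 | 0.75 | $\to1$ |
|---|---|---|---|---|---|
| Smallest $1/\gamma$ | 1 | 1.59 | 2.46 | 3.79 | 5.83 |

For comparison, an estimator of the form (1.2) has $g=\phi SY/\Vert Y\Vert^2$. Under the prior, its reduction in risk is at most $2E\langle g,Z\rangle=2BE[\phi S]$. If $\phi\le2(p-2)/(n+2)$, this is less than the fraction $4/(k-1)$ of the Bayes reduction $Bmp$.

### 3.1 Sufficiency of the condition

Take $\rho_0$ satisfying (1.4), and use (2.4). Under the prior with $\rho\le\rho_0$, the matrix $B^{1/2}Y$ is standard normal. Hence $\hat B-B\to0$, $\hat D\to0$ and $\hat Bx_1\to x_+$ in probability, uniformly in $\rho\le\rho_0$. With probability tending to one, therefore, $g_1=c\hat BY$.

Since $\Vert g_1\Vert\le C\Vert Y\Vert$ and $E[M\mid Y]=\rho Y$, the Bayes risk of $Y-g_1$ is
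$$\rho mp+E\Vert g_1-BY\Vert^2=mp\{\rho+B(1-c)^2+o(1)\}.$$
By (2.7), the risk of $Y-g_0$ is at most $mp$. Convexity gives
$$\limsup\sup_{\rho\le\rho_0}(r_\rho-\rho)\le(1-c)^2+\alpha.$$

For $i\ge2$, take $1-c=\alpha=1/i$, and choose $\rho_0=\rho_i$ so that the intervals $[0,\rho_i]$ increase to the set defined by (1.4). By Theorem 2.1, there are increasing integers $p_i$ such that, for $p\ge p_i$, the $i$th estimator is simultaneously minimax and has excess risk at most $3/i$ on $[0,\rho_i]$. Use it for $p_i\le p<p_{i+1}$, and use the sample means for $p<p_2$. This proves (a). $\Box$

### 3.2 Necessity of the condition

Along an eigenvector of $L$ with eigenvalue $\ell$, the Bayes rule $\rho Y$ has risk $p(\rho^2+B^2\ell)$. This exceeds $p$ when $B\ell>1+\rho$. We add to the prior a rank one matrix that produces such an eigenvalue in $L$ but cannot be located from $Y$.

The relevant threshold is that of Baik, Ben Arous and Péché (2005) and Onatski, Moreira and Hallin (2013). The use of a second moment to exclude estimation of a spike follows Banks et al. (2018).

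Let $\hat M(Y)$ satisfy (2.1), and put $N=\hat M-\rho Y$. Writing $E_0$ for expectation under the prior, we have
$$E_0\Vert\hat M-M\Vert^2=\rho mp+E_0\Vert N\Vert^2.$$
We must show that $\liminf E_0\Vert N\Vert^2/p^2>0$.

Failure of (1.4) means that $(\rho+a)(1+\rho a)>1+\rho$. We may therefore fix $t\in(\rho,1)$ such that
$$\ell_*:=B^{-1}(\rho+at)(1+\rho a/t)>(1+\rho)/B.$$
Let $E_1$ denote expectation when
$$M=\tau Z_0+\Theta,\qquad\Theta=(pat/B)^{1/2}uv^\top.$$
Here $Z_0$ is standard normal, $u$ and $v$ are uniform on the unit spheres of $\mathbb R^m$ and $\mathbb R^p$, and all three are independent.

There is a probability measure $\pi^*$, with an atom at $\ell_*$, such that $E_1[u^\top L^iu]\to\int x^id\pi^*$ for every $i$. For $\rho=0$ this is immediate. For $\rho>0$, apply Lemma 2.2 to the data matrix $M/\tau$, whose limiting spectral law is $P_1$ and whose mean has the single nonzero eigenvalue $\ell=at/\rho$. Formula (2.10) for $P_1$ gives $w=\rho/t$, and multiplying the location of the atom by $\tau^2=\rho/B$ gives $\ell_*$. The moments converge because $\Vert L\Vert_{\rm op}$ has bounded moments of every order.

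Put $d=L^lu$ for a fixed integer $l$. Then
$$p^{-1}E_1\big[\Vert(\rho Y-M)^\top d\Vert^2-p\Vert d\Vert^2\big]\to c_1:=\int x^{2l}(\rho^2+B^2x-1)\,d\pi^*(x).$$
The integrand is negative only for $x<(1+\rho)/B<\ell_*$. We can thus fix $l$ so large that $c_1>0$.

Apply (2.1) to $d$, conditionally on $(M,u)$. Expanding the square and dropping $\Vert N^\top d\Vert^2$ gives
$$0\ge\{c_1+o(1)\}p+2E_1\langle N,\Gamma\rangle,\qquad\Gamma=dd^\top(\rho Y-M).$$
By Lemma 3.1 below, this forces $E_0\Vert N\Vert^2\ge p^2/C$ for large $p$, which proves (b). $\Box$

**Lemma 3.1.** *For fixed $t$ and $l$, we have $|E_1\langle N,\Gamma\rangle|\le C(E_0\Vert N\Vert^2)^{1/2}$.*

**Proof.** Given $\Theta$, the likelihood ratio of $Y$ with respect to its law under $E_0$ is
$$\mathcal L_\Theta(Y)=\exp\{B\langle Y,\Theta\rangle-B\Vert\Theta\Vert^2/2\}.$$
Given $(Y,u,v)$, we may write $M=\rho Y+B\Theta+\sqrt\rho\,Z^*$, with $Z^*$ an independent standard normal matrix. Thus $E_1\langle N,\Gamma\rangle=E_0\langle N,\bar\Gamma\rangle$, where $\bar\Gamma(Y)$ is the average of $\mathcal L_\Theta(Y)\Gamma$ over independent $u$, $v$ and $Z^*$. It suffices to show that $E_0\Vert\bar\Gamma\Vert^2$ is bounded.

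Take two independent copies $(u_i,v_i,Z_i^*)$, $i=1,2$. We have $\mathcal L_{\Theta_1}\mathcal L_{\Theta_2}=e^\xi\mathcal L_{\Theta_1+\Theta_2}$, with $\xi=pat(u_1^\top u_2)(v_1^\top v_2)$. Hence
$$E_0\Vert\bar\Gamma\Vert^2=pE[e^\xi(d_1^\top d_2)(f_1^\top f_2)],\qquad f_i=(\rho Y-M_i)^\top d_i/\sqrt p,\tag{3.1}$$
where now $Y=B^{-1/2}Z+\Theta_1+\Theta_2$, with $Z$ independent of both copies.

The odd moments of $u_1^\top u_2$ and $v_1^\top v_2$ vanish. Their even moments are at most those of $\mathcal N(0,1/m)$ and $\mathcal N(0,1/p)$, respectively. For fixed $1<s<1/t$ and large $p$, this gives
$$E[e^{s\xi}]\le(1-s^2t^2a^2p/m)^{-1/2}\le C.$$

Regard $d_1^\top d_2$ and $f_1^\top f_2$ as functions of $(u_1,v_1)$. Both change sign under $(u_1,v_1)\mapsto(-u_1,-v_1)$, so their conditional means are zero. Their Lipschitz constants are bounded by a fixed polynomial in $(\Vert Z\Vert_{\rm op}+\Vert Z_1^*\Vert_{\rm op}+\Vert Z_2^*\Vert_{\rm op})/\sqrt p$. By concentration on the product of the two spheres, each has $L^\theta$ norm $O(p^{-1/2})$ for every finite $\theta$. Hölder's inequality now shows that (3.1) is bounded. $\Box$

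## 4. Extension to Nearly Equal Means

When the means are nearly equal, the cost of (1.1) can be found exactly for every $\gamma$. Let
$$\lambda(\omega)=\min_\nu\sum_i\Vert\mu_i-\nu\Vert^2_{V_i^{-1}}/\sigma^2=\Vert M\Vert^2/\sigma^2$$
be the noncentrality parameter of $F$. The pooled estimator has relative risk $(p+\lambda)/(pk)$, which tends to zero exactly when $\lambda=o(pk)$.

**Theorem 4.1.** *Suppose that $\Lambda/p\to\infty$ and $\Lambda/(pk)\to0$. Then*
$$\inf_{\hat\mu}\sup_{\lambda(\omega)\le\Lambda}r(\omega,\hat\mu)\to(1-\gamma^{-1/2})_+^2,$$
*where the infimum is over all simultaneously minimax estimators.*

**Proof.** For the upper bound, use Theorem 2.1(b) with $c<\min(1,1/a)$. Any sequence with $\Vert M\Vert^2=o(p^2)$ is the sum of a matrix of rank $o(p)$ and a matrix of operator norm $o(\sqrt p)$. Hence $\hat P\to P$, and $\chi=1$ with probability tending to one.

On that event, $g_1-cZ=\{H(W)-cI\}Y+cM$. This is the sum of a matrix of rank $o_P(p)$ and a matrix of operator norm $o(\sqrt p)$. Moreover, $\Vert g_1-cZ\Vert^2_{\rm op}\le CpU$ always. It follows that $E\Vert g_1-cZ\Vert^2=o(p^2)$.

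The limiting relative risk of (2.4) is therefore at most $(1-c)^2+\alpha$. Letting $c\uparrow\min(1,1/a)$ and $\alpha\downarrow0$ gives the upper bound. The lower bound follows from Lemma 4.1, on letting first $p\to\infty$ and then $t\downarrow0$. $\Box$

**Lemma 4.1.** *If $\hat M(Y)$ satisfies (2.1) at $\sigma=1$, then for $m\ge2$ and $0<t<1$,*
$$\sup_{\Vert M\Vert^2\le\Lambda}E\Vert\hat M-M\Vert^2\ge\Big\{(1-t)\sqrt{mp-1}-\sqrt{p^2+3tp(m+p)}\Big\}_+^2-\frac{mp^2}{t\Lambda}.$$

**Proof.** Let $M=u\theta^\top$, where $u$ is uniform on the unit sphere and $\theta\sim\mathcal N_p(0,(t^{-1}-1)I)$ independently. Given $(Y,u)$, the vector $\theta$ has mean $(1-t)Y^\top u$ and covariance $(1-t)I$. For $N=\hat M-(1-t)Y$, condition (2.1) therefore gives
$$E\Vert N^\top u\Vert^2\le pt.\tag{4.1}$$

The posterior density of $u$ is proportional to $\exp\{(1-t)\Vert Y^\top u\Vert^2/2\}$. Take coordinates in which $YY^\top={\rm diag}(y_1,\dots,y_m)$. By sign symmetry, $E[uu^\top\mid Y]$ is diagonal. The divergence theorem on the sphere, applied to the field $u_i(e_i-u_iu)$, gives
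$$1=E\big[u_i^2\{m+(1-t)(\Vert Y^\top u\Vert^2-y_i)\}\mid Y\big].$$
Thus $E[uu^\top\mid Y]\succeq I/(m+\Vert Y\Vert^2_{\rm op})$.

Also, $\Vert Y\Vert^2_{\rm op}\le\Vert Y^\top u\Vert^2+\Vert Z\Vert^2_{\rm op}$ and $E\Vert Z\Vert^2_{\rm op}\le2(m+p)+1$. By (4.1) and the Cauchy–Schwarz inequality,
$$(E\Vert N\Vert)^2\le pt\,E[m+\Vert Y\Vert^2_{\rm op}]\le p^2+3tp(m+p).$$

Now $\hat M-M=N+(1-t)Z-tM$. The inequalities of Jensen and Poincaré give
$$E\Vert(1-t)Z-tM\Vert\ge(1-t)E\Vert Z\Vert\ge(1-t)\sqrt{mp-1}.$$
By the triangle inequality, the Bayes risk is at least the first term of the asserted bound. Finally, the risk never exceeds $mp$ by (2.1), and $\Pr(\Vert M\Vert^2>\Lambda)\le p/(t\Lambda)$. Removing this event costs at most the second term. $\Box$

## 5. Concluding Remarks

The conflict described in Section 1 is a defect of the class (1.2) inside the region (1.4), and it is unavoidable outside that region. Even outside it, much of the benefit of pooling can remain. For nearly equal means with $k/p\to4$, Theorem 4.1 shows that three quarters of the risk can be removed asymptotically without harming any linear combination.

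Some questions remain open. Theorem 3.1(b) shows that the excess Bayes risk is positive but does not give its value. The proof of Theorem 2.1 gives no explicit $\epsilon$ and no explicit lower bound on $p$, and we make no claim that (2.4) is admissible. The case of nonproportional $V_i$ is not covered.

## References

Abu-Shanab, R., Kent, J. T. and Strawderman, W. E. (2012). Shrinkage estimation with a matrix loss function. *Electron. J. Statist.* **6**.

Bai, Z. and Silverstein, J. W. (2010). *Spectral Analysis of Large Dimensional Random Matrices*, 2nd ed. Springer.

Baik, J., Ben Arous, G. and Péché, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.* **33**.

Banks, J., Moore, C., Vershynin, R., Verzelen, N. and Xu, J. (2018). Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. *IEEE Trans. Inform. Theory* **64**.

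Dozier, R. B. and Silverstein, J. W. (2007). On the empirical distribution of eigenvalues of large dimensional information-plus-noise-type matrices. *J. Multivariate Anal.* **98**.

Efron, B. and Morris, C. (1971). Limiting the risk of Bayes and empirical Bayes estimators, Part I. *J. Amer. Statist. Assoc.* **66**.

Ghosh, M. and Sinha, B. K. (1988). Empirical and hierarchical Bayes competitors of preliminary test estimators in two sample problems. *J. Multivariate Anal.* **27**.

Hachem, W., Loubaton, P., Najim, J. and Vallet, P. (2013). On bilinear forms based on the resolvent of large random matrices. *Ann. Inst. H. Poincaré Probab. Statist.* **49**.

Hodges, J. L. and Lehmann, E. L. (1952). The use of previous experience in reaching statistical decisions. *Ann. Math. Statist.* **23**.

Imai, R., Kubokawa, T. and Ghosh, M. (2017). Bayes minimax competitors of preliminary test estimators in $k$ sample problems. arXiv:1712.00346.

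Matsuda, T. (2023). Matrix quadratic risk of orthogonally invariant estimators for a normal mean matrix. arXiv:2305.08385.

Matsuda, T. and Strawderman, W. E. (2022). Estimation under matrix quadratic loss and matrix superharmonicity. *Biometrika* **109**.

Onatski, A., Moreira, M. J. and Hallin, M. (2013). Asymptotic power of sphericity tests for high-dimensional data. *Ann. Statist.* **41**.

Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* **9**.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Yuasa, R. and Kubokawa, T. (2019). Ridge-type linear shrinkage estimation of the matrix mean of high-dimensional normal distribution. arXiv:1910.11984.
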